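# A Short Proof of the Regret Bound for Clustered UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *Improved Regret Bounds with Clustered UCB* and correct its range of validity. The theorem bounds the regret of an arm and cluster elimination algorithm with a parameter $\rho\in(0,1]$. We prove the bound with its original constants for every $\rho\ge 1/20$, every horizon $T\ge9$ and every partition into clusters. For $\rho\ge1/4$ the argument needs only Hoeffding's inequality, one bad event per arm and two geometric series. The full range cannot be proved: once an infinite term is removed from the printed bound, it is false for all sufficiently small $\rho$. A factor of order $\rho^{-1/2}$ repairs it, and the exponent $1/2$ is optimal.

## 1 Introduction

In a stochastic multi-armed bandit, a learner pulls one of $K$ arms at each of $T$ steps. Arm $i$ returns independent rewards in $[0,1]$ with unknown mean $r_i$. Let $a^*$ be the unique optimal arm, $r^*$ its mean, and $\Delta_i=r^*-r_i$. If arm $i$ is pulled $N_i$ times, the expected regret is

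$$\mathbb E[R_T]=\sum_i\Delta_i\,\mathbb E[N_i].$$

The paper *Improved Regret Bounds with Clustered UCB*, cited below as [CU], introduces the algorithm ClusUCB. It splits the arms into clusters and deletes both single arms and whole clusters. Our subject is its regret bound, Theorem 1 of [CU].

### Related work

ClusUCB descends from UCB-Improved (Auer and Ortner (2010)). The argument in [CU] adapts that analysis with three cases for arm elimination, five for cluster elimination, and a further case analysis to combine them. We know of no other proof of this bound. Mukherjee et al. (2018) use a similar case structure for a variance-aware algorithm.

Several ideas used here are borrowed. From Auer and Ortner (2010) we take the separation of small gaps, and the pricing of a deletion of $a^*$ by the accuracy of the round in which it occurs. Applying concentration to a difference of empirical means is standard, as in Audibert, Bubeck and Munos (2010). Appendix B adds up the losses of a surviving arm over rounds, as in the analysis of Median Elimination (Even-Dar et al. (2006)), and uses a martingale to handle reused samples.

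Salomon et al. (2011) show that too small a confidence radius gives UCB polynomial regret. Our counterexample concerns a different effect, the accumulation of errors under repeated testing. It uses the independent blocks familiar from the law of the iterated logarithm and a standard change of measure.

### Contribution

1. We replace the two elimination rules by two inequalities involving the empirical leader. Clusters then play no further part in the upper bound.
2. We prove the bound with unchanged constants for $\rho\ge1/20$. The range $\rho\ge1/4$, used in Remarks 3–7 of [CU], takes three short steps.
3. We disprove the bound for small $\rho$ and determine the power of $\rho$ needed to correct it.

Section 2 fixes notation, Section 3 describes the algorithm, Section 4 states the results and Section 5 concludes. The proofs are in the appendices and use no result of [CU].

## 2 Preliminaries

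The arms are partitioned into $p$ clusters, and $s^*$ is the cluster containing $a^*$. The partition is independent of the rewards, so we condition on it. Logarithms are natural unless a base is shown. Put

$$x_i=\frac{T\Delta_i^4}{16},\qquad g(\Delta)=T^{1-\rho}\Delta^{1-4\rho}.$$

Draw all rewards in advance as an independent table $(X_{i,t})$, where $X_{i,t}$ is the reward from the $t$-th pull of arm $i$. Let $c(t)$ be any arm determined by columns $1,\dots,t-1$. For fixed $i$, $n$ and $h\ge0$,

$$\mathbb P\Big\{\frac1n\sum_{t=1}^n\big[(X_{i,t}-r_i)-(X_{c(t),t}-r_{c(t)})\big]\ge h\Big\}\le e^{-nh^2}.\tag{1}$$

Indeed, the lemma of Hoeffding (1963) states that $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. Given the earlier columns, each summand is zero or a difference of two independent centred variables of this kind. Its conditional moment generating function is therefore at most $e^{\lambda^2/4}$, and Markov's inequality with $\lambda=2h$ gives (1).

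## 3 Clustered UCB algorithm

Let $M=\lfloor\frac12\log_2(T/e)\rfloor$. For $0\le m\le M$ define

$$\epsilon_m=2^{-m},\quad y_m=T\epsilon_m^2,\quad n_m=\Big\lceil\frac{2\log y_m}{\epsilon_m}\Big\rceil,\quad \bar n_m=\max_{k\le m}n_k,\quad w_m=\sqrt{\frac{2\log y_m}{n_m}}.$$

Let $\hat r_i(m)$ be the mean of $X_{i,1},\dots,X_{i,\bar n_m}$, whether or not $i$ is still active, and write $\hat r^*(m)$ for that of $a^*$. The *leader* of a round is the active arm with the largest empirical mean, with ties broken by a fixed rule. One arm *trails* another by the difference of their empirical means.

**Algorithm 1: ClusUCB.** All arms start active. In rounds $m=0,\dots,M$:

1. Pull each active arm until it has at least $n_m$ samples.
2. *Arm elimination.* Delete each arm that trails the empirically best active arm of its cluster by more than $w_m$.
3. *Cluster elimination.* Delete each cluster whose empirically best active arm trails the leader by more than $\sqrt\rho\,w_m$.

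At the end of round $M$, keep only the leader and pull it from then on. Play stops after $T$ pulls.

The description in [CU] needs three conventions.

- The elimination parameters are the constants $\rho_a=1$ and $\rho_s=\rho$, as in the statement and proof of its Theorem 1. Its pseudocode instead halves them each round, and we make no claim about that schedule.
- The count $n_m$ is cumulative, as in its proofs.
- If several arms remain after round $M$, the empirical best is played. This is our reading of its stopping rule.

For the analysis we let all rounds run and count only the first $T$ pulls.

The leader always survives. Since $\rho\le1$, in each round $m<M$,

$$\begin{aligned}&\text{each arm deleted in the round trails the leader by more than }\sqrt\rho\,w_m,\\ &\text{each survivor trails the leader by at most }(1+\sqrt\rho)\,w_m.\end{aligned}\tag{2}$$

We use nothing else about the two rules in the upper bound. For $T\ge64$ we also have

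$$y_m\ge e\,4^{M-m},\qquad w_m\le\sqrt{\epsilon_m},\qquad \sqrt T\le\bar n_M\le1.6\sqrt T.\tag{3}$$

For the last pair, note that $n_m=\lceil\sqrt T\,\phi(y_m)\rceil$ with $\phi(y)=2\log y/\sqrt y$. This function is at most $4/e$, and it is at least $1$ on $[e,4e]$, which contains $y_M$.

## 4 Main results

**Theorem 1.** *Let $T\ge9$, $b>0$ and $\rho\in(0,1]$. Put $\kappa=1$ if $\rho\ge1/20$, and $\kappa=1/(4\sqrt\rho)$ otherwise. For every partition into clusters,*

$$\begin{aligned}\mathbb E[R_T]\le{}&\sum_{i:\,\Delta_i\ge b}\Big\{2\Delta_i+\frac{32}{\Delta_i^3}+\frac{32\log x_i}{\Delta_i}+\frac{32\rho\log(x_i/\rho^2)}{\Delta_i}+4\kappa(4\rho)^{2\rho}g(\Delta_i)\Big\}\\&+\sum_{i\in s^*:\,0<\Delta_i\le b}\Big\{\frac{12}{\Delta_i^3}+\frac{12}{b^3}\Big\}+8\kappa(2\rho)^{2\rho}\sum_{i:\,0<\Delta_i\le b}\big\{g(\Delta_i)+g(b)\big\}\\&+T\max_{i:\,\Delta_i\le b}\Delta_i.\end{aligned}\tag{4}$$

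Appendix C deduces this from Propositions 1 and 2 below.

**Remark 1.** With $\kappa=1$, inequality (4) is Theorem 1 of [CU] term for term, with one change. The small-gap sums there run over $0\le\Delta_i\le b$. Read literally, they include $a^*$, so the bound is infinite and holds trivially. We exclude $a^*$.

**Remark 2.** Some lower limit on $T$ is necessary. For $T=7$, $\rho=1/2$, $b=0.65$ and two arms with gap $2/3$, the right side of (4) is negative.

For a suboptimal arm, write

$$U_i=\Delta_i+\frac{32}{\Delta_i^3}+\frac{32(1+\rho)\log x_i}{\Delta_i}.$$

**Proposition 1.** *If $T\ge64$, $b>0$ and $1/4\le\rho\le1$, then*

$$\mathbb E[R_T]\le\sum_{i:\,\Delta_i\ge b}U_i+4\sum_{i\ne a^*}g(\Delta_i)+T\max_{i:\,\Delta_i\le b}\Delta_i.$$

See Appendix A for the proof.

**Proposition 2.** *If $T\ge64$ and $0<\rho<1/4$, then, with $\kappa$ as in Theorem 1,*

$$\mathbb E[R_T]\le3.3\,\kappa\sum_{i\ne a^*}g(\Delta_i).$$

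See Appendix B for the proof.

**Proposition 3.** *Fix $\gamma\in(0,1/2)$. For every sufficiently small $\rho$, and every $T$ sufficiently large in terms of $\rho$, there are a Bernoulli instance with $K=p=2$ and a value $b\ge\sqrt{e/T}$ for which (4) fails with $\kappa=\rho^{-\gamma}$. In particular, it fails with $\kappa=1$.*

See Appendix D for the proof.

**Remark 3.** When $\rho$ is small, about $1/\rho$ rounds have comparable chances of deleting $a^*$. The argument in [CU] does not account for this: Case b2 of its Appendix B replaces a sum over rounds by a single term.

## 5 Conclusions and future work

The regret bound of ClusUCB follows from the two inequalities (2), whatever the clusters are. Its original constants are valid for $\rho\ge1/20$ and invalid near zero, where the correction has exponent exactly $1/2$. We have not determined how far below $1/20$ the original constants remain valid. Our results concern inequality (4) only, and not the comparisons with MOSS and UCB-Improved made in [CU].

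## References

[CU] *Improved Regret Bounds with Clustered UCB*. Manuscript.

J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. In *COLT*, 2010.

P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

S. Mukherjee, K. P. Naveen, N. Sudarsanam and B. Ravindran. Efficient-UCBV: An almost optimal algorithm using variance estimates. In *AAAI*, 2018. arXiv:1711.03591.

A. Salomon, J.-Y. Audibert and I. El Alaoui. Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem. arXiv:1112.3827, 2011.

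## Appendix A

**Proof of Proposition 1.** The arms with $\Delta_i<b$ together cost at most $T\max_{\Delta_i\le b}\Delta_i$. Arms with $x_i\le2$ also need no analysis, because for every $\rho\in(0,1]$,

$$x_i\le2\quad\Longrightarrow\quad T\Delta_i=16x_i/\Delta_i^3\le U_i.\tag{5}$$

This is clear if $x_i\ge1$. If $x_i<1$, then $T\ge64$ gives $2\Delta_i^2\log(1/x_i)\le\sqrt{x_i}\log(1/x_i)\le1-x_i$, so $\Delta_i^3U_i\ge32x_i$.

Now consider an arm $i$ with $\Delta_i\ge b$ and $x_i>2$. Call round $m$ *late* for $i$ if $\sqrt{\epsilon_m}\le\Delta_i/2$ or $m=M$. Define the bad event

$$F_i=\{\hat r^*(m)-\hat r_i(m)\le\Delta_i/2\ \text{ for some late round }m\}.$$

Let $\tau\le M$ be the last round at whose start $a^*$ is active. We use (1) only with $c(t)=a^*$.

### A.1 The bad event

In a late round $m<M$, put $u=\Delta_i^2/(4\epsilon_m)\ge1$. By (1) and $y_m^{u-1}\ge e^{u-1}\ge u$, this round contributes probability at most

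$$y_m^{-2u}\le(uy_m)^{-2}=\frac1{x_iy_m}.$$

By (1) and (3), round $M$ contributes at most $e^{-\sqrt{x_i}}\le1/x_i$. Since $\sum_{m<M}1/y_m<1$, we get $\mathbb P(F_i)\le2/x_i$. The expected cost of arm $i$ on $F_i$ is thus at most $2T\Delta_i/x_i=32/\Delta_i^3$.

### A.2 Pulls up to round $\tau$

Suppose $F_i$ fails and $i$ is active in a round $m\le\tau$. Then

$$\Delta_i/2\le(1+\sqrt\rho)\sqrt{2\epsilon_m}.$$

This is immediate if $m=0$ or round $m-1$ is not late. Otherwise $i$ survived round $m-1$ while trailing $a^*$ by more than $\Delta_i/2$, and (2) applies.

Squaring shows that $v=16(1+\rho)\epsilon_m/\Delta_i^2\ge1$. Hence $y_m\le x_iv^2/16\le x_i2^{v-1}\le x_i^v$, and

$$n_m\le1+\frac{2v\log x_i}{\epsilon_m}=1+\frac{32(1+\rho)\log x_i}{\Delta_i^2}.$$

This bounds the number of pulls of $i$ through round $\tau$. Multiplying by $\Delta_i$ and adding the cost from A.1 gives $U_i$.

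### A.3 Pulls after round $\tau$

Suppose $F_i$ fails and $i$ survives round $\tau$. Then $\tau<M$, since otherwise $i$ would be the final leader and $F_i$ would hold. So $a^*$ is deleted in round $\tau$, and subtracting the two inequalities in (2) gives

$$\hat r^*(\tau)-\hat r_i(\tau)<w_\tau\le\sqrt{\epsilon_\tau}.$$

Thus $\tau$ is not late for $i$, which means $\Delta_i<2\sqrt{\epsilon_\tau}$. All remaining pulls, over all arms, therefore cost at most $2T\sqrt{\epsilon_\tau}\,\mathbf 1\{\tau<M\}$.

If $\tau=m<M$, then $a^*$ trails some arm $j$ by more than $\sqrt\rho\,w_m$. Put $z=\Delta_j/\sqrt{\epsilon_m}$. By (1), for a given $j$ this has probability at most

$$e^{-n_m(\rho w_m^2+\Delta_j^2)}\le y_m^{-2\rho}e^{-2z^2}\le y_m^{-2\rho}z^{1-4\rho}.$$

The last step uses $z^{4\rho-1}\le\max(1,z^3)\le e^{2z^2}$. So the expected cost of the remaining pulls is at most

$$\sum_{j\ne a^*}\sum_{m<M}2T\sqrt{\epsilon_m}\,y_m^{-2\rho}\Big(\frac{\Delta_j}{\sqrt{\epsilon_m}}\Big)^{1-4\rho}=2\sum_{j\ne a^*}g(\Delta_j)\sum_{m<M}y_m^{-\rho}.$$

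By (3) and $\rho\ge1/4$, the last sum is at most $e^{-1/4}/(\sqrt2-1)<2$. ∎

## Appendix B

**Proof of Proposition 2.** Put $\alpha=4\rho<1$. If $T^\rho\le3.3$, then $T\Delta_i\le3.3\,g(\Delta_i)$ and the claim is trivial. Otherwise, by (3), the pulls of arm $i$ in rounds $0,\dots,M$ cost at most

$$1.6\sqrt T\,\Delta_i\le1.6\,T^{\rho-1/2}g(\Delta_i)\le1.6\cdot3.3^{\,1-2/\alpha}g(\Delta_i).\tag{6}$$

It remains to bound $T\,\mathbb E[\Delta_J]$, where $J$ is the final leader.

### B.1 Following a surviving arm

Set $c_0=a^*$. Let $c_{m+1}=c_m$ if this arm survives round $m$, and let $c_{m+1}$ be the leader of round $m$ otherwise. Then $c_{M+1}=J$. By (2), a switch in round $m$ raises the empirical mean by at least $\sigma_m$, where $\sigma_m=\sqrt\rho\,w_m$ for $m<M$ and $\sigma_M=0$.

Put $c(t)=c_m$ for $\bar n_{m-1}<t\le\bar n_m$, with $\bar n_{-1}=0$. This choice depends only on earlier columns. Switches never lower the empirical mean, so induction on $m$ gives

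$$\sum_{t\le\bar n_m}X_{c(t),t}\le\bar n_m\,\hat r_{c_m}(m).$$

Let $Z_j(m)$ be the average in (1) for arm $j$ and $n=\bar n_m$. Define

$$H_j=\max_{m\le M}\big(Z_j(m)-\sigma_m\big)^+,\qquad D_m=\max_{k\le m}\Delta_{c_k}.$$

If $D_{m+1}>D_m$, there was a switch to $j=c_{m+1}$, and

$$Z_j(m)\ge\hat r_j(m)-\hat r_{c_m}(m)+\Delta_j-D_m\ge\sigma_m+D_{m+1}-D_m.$$

So this increase of $D$ is at most $\min(\Delta_j,H_j)$. Each arm increases $D$ at most once, hence

$$\Delta_J\le\sum_{j\ne a^*}\min(\Delta_j,H_j).\tag{7}$$

### B.2 The tail of $H_j$

Fix $h>0$ and put $z_m=2^mh^2$. Use (1), the bound $n_m\ge4/\epsilon_m$ for $m<M$, and $e^{-z}\le(2z)^{-\alpha}$:

$$\mathbb P(H_j>h)\le e^{-\sqrt Th^2}+\sum_{m<M}y_m^{-2\rho}e^{-4z_m}\le(\sqrt Th^2)^{-\alpha}\Big(2^{-\alpha}+\sum_{m<M}z_m^\alpha e^{-4z_m}\Big).$$

Comparing each summand with an integral over $[z_m/2,z_m]$ gives

$$(1-2^{-\alpha})\sum_{m<M}z_m^\alpha e^{-4z_m}\le\int_0^\infty\alpha z^{\alpha-1}e^{-4z}\,dz=4^{-\alpha}\Gamma(1+\alpha)\le4^{-\alpha}.$$

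Therefore $\mathbb P(H_j>h)\le(\eta h^{-\alpha})^2$, where $\eta=T^{-\rho}/\sqrt{2^\alpha-1}$.

This gives two bounds on $\mathbb E\min(\Delta_j,H_j)$. A probability is at most its square root, so the first is

$$\int_0^{\Delta_j}\eta h^{-\alpha}\,dh=\frac{\eta\Delta_j^{1-\alpha}}{1-\alpha}.$$

The second is

$$\Delta_j^{1-\alpha}\,\mathbb E[H_j^\alpha]\le\Delta_j^{1-\alpha}\int_0^\infty\min(1,\eta^2/v^2)\,dv=2\eta\Delta_j^{1-\alpha}.$$

With (6) and (7), we obtain $\mathbb E[R_T]\le C\sum_{j\ne a^*}g(\Delta_j)$, where

$$C=\frac{\min\{2,(1-\alpha)^{-1}\}}{\sqrt{2^\alpha-1}}+1.6\cdot3.3^{\,1-2/\alpha}.$$

The first term is log-convex on $(0,1/2]$ and decreasing on $[1/2,1)$. The second is increasing. Evaluating at endpoints, and using $2^\alpha-1\ge\alpha\log2$ in the last row, gives:

| Range of $\rho$ | Upper bound on $C$ |
|---|---|
| $[1/6,\,1/4)$ | $2.61+0.49$ |
| $[1/8,\,1/6]$ | $3.11+0.15$ |
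| $[1/20,\,1/8]$ | $3.25+0.05$ |
| $(0,\,1/20)$ | $0.76/\sqrt\rho+0.05$ |

Each entry is at most $3.3\kappa$. ∎

## Appendix C

**Proof of Theorem 1.** Let $T\ge64$. The first four terms in the first summand of (4) total at least $U_i$, which is positive by (5) and its definition. Since $u^u\ge e^{-1/e}$ for $u>0$,

$$8(2\rho)^{2\rho}>4,\qquad 4(4\rho)^{2\rho}>3.3.$$

Also $4(4\rho)^{2\rho}\ge4$ when $\rho\ge1/4$. Hence (4) follows term by term from Proposition 1 or Proposition 2.

For $9\le T<64$, the bound holds for any algorithm. Put $d=\Delta_i^2$ and $v=(x_i/\rho^2)^\rho$. The first summand of (4) is at least

$$2\Delta_i+\frac{32}{\Delta_i}\Big(\frac1d+\log\frac{Td^2}{16}+\log v+\frac{Td}{8v}\Big)\ge2\Delta_i+\frac{32}{\Delta_i}\Big(4+\log\frac{T^2}{3456}\Big),$$

by $u\ge1+\log u$ applied to $u=1/(3d)$ and $u=Td/(8v)$. The inequality $32\big(4+\log(T^2/3456)\big)\ge T-2$ holds at $T=9$ and $T=64$, and so between them by concavity. The summand is therefore at least $T\Delta_i$. The last term of (4) covers the arms with $\Delta_i<b$. ∎

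## Appendix D

**Proof of Proposition 3.** Fix $\beta\in(\gamma,1/2)$. Choose an integer $k\ge2$ so large that

$$2\beta\nu<1,\qquad\text{where }\ \theta=2^{1-k},\quad\nu=\frac{(1+\sqrt\theta)^2}{1-\theta}.$$

Throughout, we first take $\rho$ small and then $T$ large. Put $\lambda=\beta\log(1/\rho)$ and define $\Delta$ by $(T\Delta^4)^\rho=e^\lambda$. Take two Bernoulli arms in separate clusters, with means $1/2$ and $1/2-\Delta$. Let $b=\Delta/2$, which exceeds $\sqrt{e/T}$.

The quantity $\rho\log y_m$ falls by $\rho\log4$ each round. So there are rounds $m_0<\dots<m_\ell<M$, spaced $k$ apart, with $\ell=\lfloor1/(2k\rho)\rfloor$ and

$$\lambda+1\le\rho\log y_{m_j}\le\lambda+2.$$

Their sample counts $q_j=\bar n_{m_j}=n_{m_j}$ tend to infinity with $T$ and satisfy $q_{j-1}\le\theta q_j$.

### D.1 Equal means

First give both arms mean $1/2$. Let $W_j$ be the difference of their reward sums after $q_j$ samples each. If neither arm is deleted by round $m_\ell$, then $|W_j|\le\sqrt{2(\lambda+2)q_j}$ for all $j$. Consequently

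$$\frac{|W_j-W_{j-1}|}{\sqrt{(q_j-q_{j-1})/2}}\le z:=2\sqrt{\nu(\lambda+2)}\qquad(1\le j\le\ell).$$

The increments are independent. By the central limit theorem, as $T\to\infty$ the probability of these $\ell$ inequalities tends to $(1-\delta)^\ell$, where $\delta=\mathbb P(|G|>z)$ for a standard normal $G$.

As $\rho\to0$ we have $\delta=\rho^{2\beta\nu+o(1)}$, so $\ell\delta\to\infty$. Thus some arm is deleted by round $m_\ell$ with probability at least $4/5$. By symmetry, the first arm is deleted by then with probability at least $2/5$.

### D.2 Restoring the gap

This event depends only on the first $q_\ell$ columns. The Kullback–Leibler divergence of Bernoulli$(1/2-\Delta)$ from Bernoulli$(1/2)$ is at most $4\Delta^2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, restoring the gap changes the probability by at most $\sqrt{2q_\ell\Delta^2}$. Moreover,

$$q_\ell\Delta^2\le3\log(y_{m_\ell})\sqrt{\frac{T\Delta^4}{y_{m_\ell}}}\le\frac{3(\lambda+2)}{\rho}\,e^{-1/(2\rho)},$$

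which tends to $0$ with $\rho$. So with probability at least $1/3$, the optimal arm is deleted after being pulled at most $1.6\sqrt T\le T/4$ times. Hence $\mathbb E[R_T]\ge T\Delta/4$.

On the right side of (4), only the first sum is nonzero. We have $g(\Delta)=\rho^\beta T\Delta$ and $32/\Delta^3\le32\rho^\beta T\Delta$. For fixed $\rho$ the other terms are $O(T^{1/4})$, while $T\Delta$ is a positive constant times $T^{3/4}$. With $\kappa=\rho^{-\gamma}$, the right side is therefore at most

$$\big(32\rho^\beta+4\rho^{\beta-\gamma}+o(1)\big)\,T\Delta<T\Delta/4.\qquad∎$$
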